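# Free-Will Arbitrary Time Consensus with Finite Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free-will arbitrary time (FwAT) consensus laws meet their deadline through a gain that diverges there. We show that memory removes the need for this divergence, even when the graph and its weights are unknown. The agents share a clock, sense only the diffusive sum of their relative states, and do not communicate. They know a bound on their number and a bound $R$ on the sum of the reciprocals of the nonzero Laplacian eigenvalues. For single integrators on a fixed connected undirected graph, we give a globally Lipschitz protocol of gain at most $200R/T$ that reaches the exact average at any chosen time $T$. Among identical communication-free protocols, this gain is optimal in the worst case up to an absolute constant. No finite-gain protocol that is differentiable at consensus is exact for all admissible weights. The construction extends to a bounded number of switches, and no finite gain suffices without such a bound for three or more agents. It also extends, on fixed graphs, to double integrators and to all controllable and observable linear agents.

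## I. Introduction

Two mechanisms are commonly used to obtain exact consensus by a deadline. Finite- and fixed-time protocols use feedback with infinite slope at consensus [3]–[5]. Prescribed-time protocols use a gain that diverges at the deadline [6]. The FwAT law of Pal et al. [2] is of the second kind. Tran, Trinh, Nguyen and Ahn [1] identified a gap in its analysis and sought a replacement that is smooth, diffusively coupled and average preserving. They also considered switching graphs, outages and double integrators. Their law retains the divergent gain and requires neighbors to exchange measurements.

Divergent gains have a cost: for a class of prescribed-time algorithms, arbitrarily small noise can cause divergence [7]. On the other hand, a bounded linear growth rate prevents the full closed-loop state from reaching zero, and every additional digit of accuracy then requires additional gain [8]. Relating the required gain to network size and connectivity is posed as a problem in the review [9].

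Controllers with memory can avoid the obstruction in [8]. Delayed linear feedback gives finite-time stabilization for known plant matrices [10], [11], and linear iterations tuned to a known graph give finite-time consensus [12]. On an unknown graph, an agent can extrapolate the consensus value from its own trajectory [13], [14]. That computation uses rank tests and kernels of data matrices, so it is not a continuous function of the measurements. We ask whether exact consensus on an *unknown* graph is possible with a *finite* gain, and how large the gain must be.

The contributions are as follows. First, we construct a globally Lipschitz FwAT average consensus law for undirected graphs with at most $N$ nodes, $\lambda_2\ge\lambda$ and $\sum_{j\ge2}1/\lambda_j\le R$, where $1\le\lambda R\le N-1$. Each agent finds its destination as the value of a zero-sum game on its own past displacements. The worst-case terminal disagreement under bounded noise is within a factor $1+e^{-\lambda R}$ of the best possible.

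Second, we determine the least gain with which identical, non-communicating single integrators can reduce disagreement by a factor $\varepsilon\in[0,1/3]$ on all these graphs. Up to absolute constants, it is
$$
\frac1T\min\Big\{R,\ \frac1\lambda\ln\frac1\varepsilon\Big\},
$$
whereas for protocols differentiable at consensus it is $(\lambda T)^{-1}\ln(1/\varepsilon)$. Thus the cost of accuracy saturates for Lipschitz protocols, while smooth protocols cannot be exact with any finite gain. For unweighted graphs with $\lambda_2\ge1$, a gain linear in $N$ suffices for exactness, but differentiable protocols need a superexponential one.

Third, we allow a bounded number of unknown switches and limited outages, and show that a bound on the switches is necessary. Finally, we treat general linear agents and apply the result to formation control.

Several ideas are borrowed. Extrapolation from a local trajectory comes from [13], [14]. Searching a norm ball for an unknown filter, and composing two filters, are ideas from adaptive denoising [15], [16]. Lemma 2 is a discrete relative of inequalities for Müntz polynomials [17]. The chain in Theorem 4 is modeled on lower bounds for first-order optimization [18].

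Section II gives preliminaries. Section III presents the protocol, and Section IV proves its optimality. Sections V and VI treat higher-order agents and formations, and Section VII concludes.

## II. Preliminaries

*Notation.* The Euclidean norm is $\|\cdot\|$, the all-ones vector is $\mathbf 1$, and $\Pi=I_n-\mathbf 1\mathbf 1^\top/n$. The initial average is $\bar x=\mathbf 1^\top x(0)/n$. Convolution of sequences is written $p*q$. The agents start at time $0$, and $T>0$ is arbitrary. We fix a $C^\infty$ function $\rho$ that is positive on $(0,1)$ and zero elsewhere, with $\int\rho=1$ and $\rho\le5/4$.

### A. Graph theory

An undirected graph with weights $a_{ij}=a_{ji}\ge0$ has the Laplacian $(\mathcal Lx)_i=\sum_ja_{ij}(x_i-x_j)$, with eigenvalues $0=\lambda_1\le\dots\le\lambda_n$. Let $\mathbb G=\mathbb G(N,\lambda,R)$ be the class of graphs with
$$
2\le n\le N,\qquad \lambda_2\ge\lambda,\qquad \sum_{j=2}^n\frac1{\lambda_j}\le R .
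$$
Throughout, $\lambda>0$ and
$$
1\le\nu:=\lambda R\le N-1 .
$$
At either end of this range one spectral condition is redundant. If only $R$ is known, take $\lambda=1/R$. If only $\lambda$ is known, take $R=(N-1)/\lambda$. The weights need no upper bound.

The sum of the effective resistances over all pairs of nodes equals $n\sum_{j\ge2}1/\lambda_j$ [20]. In a connected unweighted graph each resistance is at most $n-1$. Hence $R=N^2/2$ covers all connected unweighted graphs on at most $N$ nodes, which is the graph model of [1].

### B. Finite-gain protocols

Consider the agents
$$
\dot x_i=u_i,\qquad y_i=\sum_ja_{ij}(x_j-x_i). \tag{1}
$$
A *signal* is a bounded Borel function on $[0,T]$.

**Definition 1.** A *protocol of gain at most $\Gamma$* is a map $\mathcal K$ from signals to signals such that $\mathcal K0=0$ and
$$
|(\mathcal Ky)(t)-(\mathcal Ky')(t)|\le\Gamma\sup_{s\le t}|y(s)-y'(s)| \tag{2}
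$$
for all $y,y',t$. Every agent applies $u_i=\mathcal Ky_i$ on $[0,T]$ and $u_i=0$ afterwards. The protocol is

1. *$\varepsilon$-accurate* on a class of graphs if $\|\Pi x(T)\|\le\varepsilon\|\Pi x(0)\|$ for every graph in the class and every $x(0)$, and *exact* if this holds with $\varepsilon=0$;
2. *differentiable at consensus* if $(Ky)(t)=\lim_{\alpha\to0}\mathcal K(\alpha y)(t)/\alpha$ exists for all $y,t$ and is linear in $y$.

Condition (2) implies causality, and Picard iteration gives a unique closed-loop solution. Internal states, sampling and delays are allowed. For $u_i=k(t)y_i$ the gain is $\sup|k|$. Linear protocols are differentiable at consensus, as are protocols with a $C^1$ state-space realization started at an equilibrium.

### C. A game on a Hankel matrix

Let $\mathcal P$ be a nonempty compact set of vectors $p=(p_0,\dots,p_{\ell-1})$ with $\mathbf 1^\top p=1$. Negative entries are allowed. For $d=(d_0,\dots,d_{2\ell-2})$, define
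$$
V(d)=\min_{p\in\mathcal P}\max_{q\in\mathcal P}\ \sum_{k,l=0}^{\ell-1}p_kq_l\,d_{k+l}. \tag{3}
$$

**Lemma 1.** *The function $V$ is globally Lipschitz and $V(0)=0$. Suppose that $d_k=a+s_k$, and that some $p^*\in\mathcal P$ satisfies $\sum_kp_k^*s_{k+l}=0$ for $0\le l<\ell$. Then $V(d)=a$.*

*Proof.* The payoff $(p*q)^\top d$ is linear in $d$ with uniformly bounded coefficients. Minima and maxima preserve a common Lipschitz constant. If either player chooses $p^*$, the payoff is $a$ whatever the other chooses. Hence $V(d)\le a$ and $V(d)\ge a$. ∎

Only the existence of $p^*$ matters, so the agents never have to identify it. For single integrators we use
$$
M=20N,\qquad \ell=2M,\qquad h=R/N,\qquad \theta=2e^{-8\nu},
$$
$$
\mathcal P=\big\{p:\ \mathbf 1^\top p=1,\ \|p-c\|\le\theta/\sqrt M\big\}, \tag{4}
$$
where $c_k=0$ for $k<M$ and $c_k=1/M$ for $M\le k<2M$. With this choice, (3) is a convex program in $p$.

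**Lemma 2.** *Let $\mathcal P$ be given by (4).*

*(i) The function $E(d)=V(d)-(c*c)^\top d$ satisfies $|E(d)-E(d')|\le3\theta M^{-1/2}\|d-d'\|$.*

*(ii) Let $\pi$ be a real monic polynomial of degree $m<N$. Suppose its roots, with multiplicity, satisfy $|z_j|=e^{-h\mu_j}$, where $\mu_j\ge\lambda$ and $\sum_j1/\mu_j\le R$. Then there is $p^*\in\mathcal P$ such that $\sum_kp_k^*s_{k+l}=0$ for all $l\ge0$ and all real sequences $s$ obeying the linear recurrence with characteristic polynomial $\pi$.*

The proof is in the Appendix.

## III. FwAT Consensus with Finite Gain

### A. Comments on the law of [1]

The law in [1] is $u=\frac{\eta}{T-t}\mathcal Le^{-\mathcal Lx}$. Before $T$ it is locally Lipschitz, and consensus states are equilibria. By backward uniqueness, a trajectory starting outside consensus cannot reach it before $T$. For the same reason, capping the factor $\eta/(T-t)$ destroys exactness.

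The controller below is also a Lipschitz differential equation. There is no conflict with backward uniqueness, because its internal states retain the information that disappears from $x$.

### B. Proposed average consensus law

Put $G=4Mh=80R$ and
$$
g(t)=\frac{2G}{T}\rho\Big(\frac{2t}T\Big),\qquad b(t)=\frac2T\rho\Big(\frac{2t}T-1\Big).
$$
Define $t_k\in[0,T/2)$ by $\int_0^{t_k}g=kh$, for $0\le k\le4M-2$. Agent $i$ records $d_{i,k}=\int_0^{t_k}gy_i$ and applies
$$
u_i(t)=\begin{cases}g(t)\,y_i(t),&0\le t\le T/2,\\[2pt]
b(t)\Big(V(d_i)-\displaystyle\int_0^{T/2}gy_i\Big),&T/2<t\le T,\\[2pt]
0,&t>T,\end{cases} \tag{5}
$$
with $V$ given by (3) and (4). Each agent needs $O(N)$ integrators, initialized at zero.

### C. Convergence analysis

**Theorem 1.** *The protocol (5) has gain at most $200R/T$. For every graph in $\mathbb G$ and every $x(0)$, the following hold.*

*(i) $x(t)=\bar x\mathbf 1$ for all $t\ge T$. The inputs are $C^\infty$ in time, and all states remain in $[\min_jx_j(0),\max_jx_j(0)]$.*

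*(ii) If the measurement is $y=-\mathcal Lx+w$, with measurable noise $\|w(t)\|\le\bar w$, then*
$$
\|\Pi x(T)\|\le(1+e^{-\nu})\,\frac{\bar w}{\lambda},\qquad \|x(T)-\bar x\mathbf 1\|\le81R\,\bar w .
$$

*Proof.* On $[0,T/2]$ the gain is at most $\sup g\le5G/(2T)=200R/T$.

The vector $c*c$ is a probability vector supported on $k\ge2M$. The bracket in (5) therefore equals
$$
E(d_i)-\sum_{k\ge2M}(c*c)_k\int_{t_k}^{T/2}gy_i .
$$
With respect to the supremum norm of $y_i$, the sum has Lipschitz constant at most $G/2$. Since $d_i$ has fewer than $4M$ entries, Lemma 2(i) bounds the constant of $E(d_i)$ by $6\theta G\le G/2$. As $b\le5/(2T)$, the same gain bound holds on $(T/2,T]$.

With or without noise, (5) gives
$$
d_{i,k}=x_i(t_k)-x_i(0),\qquad x_i(T)=x_i(0)+V(d_i). \tag{6}
$$

(i) We have $x(t_k)=e^{-kh\mathcal L}x(0)$. Hence $s_k=x_i(t_k)-\bar x$ obeys the recurrence with characteristic polynomial $\prod_{j\ge2}(z-e^{-h\lambda_j})$. Lemmas 1 and 2(ii) give $V(d_i)=\bar x-x_i(0)$, so $x_i(T)=\bar x$.

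During the first half of the horizon, $x(t)$ is a stochastic matrix times $x(0)$. During the second half, each state moves monotonically to $\bar x$. The inputs are smooth because $\rho$ vanishes to all orders at $0$ and $1$.

(ii) Let $\tilde x$ be the noisy solution minus the noise-free one. On $[0,T/2]$ it satisfies $\dot{\tilde x}=g(-\mathcal L\tilde x+w)$ with $\tilde x(0)=0$. Variation of constants gives $\|\tilde x\|\le G\bar w$ and $\|\Pi\tilde x\|\le\bar w/\lambda$ on that interval. By (6) and Lemma 2(i),
$$
x(T)-\bar x\mathbf 1=\sum_k(c*c)_k\,\tilde x(t_k)+r,\qquad 
\|r\|^2\le\frac{9\theta^2}{M}\sum_k\|\tilde x(t_k)\|^2 .
$$
Since $\nu\ge1$,
$$
\|r\|\le6\theta G\bar w=960\,\nu e^{-8\nu}\,\frac{\bar w}{\lambda}\le e^{-\nu}\frac{\bar w}{\lambda}.
$$
Both estimates follow. ∎

*Remark 1.* No controller, of any gain, guarantees a disagreement below $\bar w/\lambda$ on $\mathbb G$. Take two agents joined by the weight $\lambda/2$, and $v\perp\mathbf 1$ with $\|v\|=\bar w/\lambda$. The initial states $\pm v$ with the noises $\pm\lambda v$ produce identical measurements. Their final states differ by $2v$.

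*Remark 2.* Exact consensus also holds on a directed graph whose Laplacian has a simple zero eigenvalue, if the real parts of the other eigenvalues satisfy the bounds defining $\mathbb G$. The Cayley–Hamilton theorem supplies the recurrence, and Lemma 2 allows complex and repeated roots. The consensus value is then weighted by the left null vector of $\mathcal L$.

*Example 1.* A smaller instance of Lemma 1 can be checked by hand. On the unweighted path with three nodes, iterate $x\mapsto(I-\mathcal L)x$ from $(3,0,0)^\top$. The displacements of the first agent are $0,-3,0,-6,6$, with Hankel matrix
$$
\begin{bmatrix}0&-3&0\\-3&0&-6\\0&-6&6\end{bmatrix}.
$$
Let $\mathcal P$ be the probability simplex. The strategy $(0,2/3,1/3)$ pays $-2$ against every reply. The value of this ordinary matrix game is therefore $-2=\bar x-x_1(0)$.

### D. Switching graph topologies and outages

Let the symmetric weights now be piecewise constant, with switching instants unknown to the agents. Fix an integer $S\ge0$ and divide $[0,T/2]$ into $J=4S+1$ equal windows. On each window, apply $u_i=gy_i$, where $g$ is a rescaled copy of $\rho$ with integral $G$. Record $d_i^{(j)}$ as before, integrating from the start $T_j$ of window $j$. On $(T/2,T]$, apply
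$$
u_i(t)=b(t)\operatorname*{median}_{1\le j\le J}\Big(V(d_i^{(j)})-\int_{T_j}^{T/2}gy_i\Big). \tag{7}
$$

**Theorem 2.** *This protocol has gain at most $200(4S+1)R/T$. Suppose that during $(0,T/2)$ the graph switches at most $S$ times and lies outside $\mathbb G$ for a total time of at most $T/8$. Then $x(t)=\bar x\mathbf 1$ for all $t\ge T$, whatever the graph is after $T/2$.*

*Proof.* We have $g\le5JG/(2T)$. By the proof of Theorem 1, each bracket in (7) has Lipschitz constant at most $G+(J-1)G$. The median is $1$-Lipschitz in the maximum norm, which proves the gain bound.

All graphs are undirected, so the average is constant on $[0,T/2]$. If the graph is constant and belongs to $\mathbb G$ in the interior of window $j$, then the $j$th bracket equals $\bar x-x_i(T/2)$. At most $S+J/4<J/2$ windows fail this condition. The median therefore has the same value. ∎

In particular, the graph may be empty throughout the second half of the horizon. A known dwell time supplies a value of $S$. The next result shows that, for $N\ge3$, no single finite-gain protocol works for every $S$.

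**Theorem 3.** *Let $n\ge3$, $a>0$ and $0<\delta<a/n$. For every finite-gain protocol, there are an initial state and piecewise constant symmetric weights with $|a_{ij}(t)-a/n|\le\delta$ for all $i\ne j$, such that $\Pi x(t)\ne0$ throughout $[0,T]$.*

*Proof.* For a signal $y$ with values in $\mathbf 1^\perp$, put $D_y(t)=\Pi\int_0^t\mathcal Ky$, where $\mathcal K$ acts componentwise. Call $\xi\in\mathbf 1^\perp$ *compatible with $y$ up to $t$* if $z=\xi+D_y$ has no zero on $[0,t]$ and
$$
\|y+az\|\le\tfrac\delta3\|z\|\quad\text{on }[0,t).
$$
Choose a step $\sigma$ such that $T/\sigma$ is an integer and $e^{a\sqrt n\,\Gamma\sigma}\le3/2$. We construct by induction a piecewise Lipschitz $y$ on $[0,k\sigma)$ and an open ball $U_k\subset\mathbf 1^\perp$ whose points are compatible with $y$ up to $k\sigma$. For $U_0$, take any ball not containing $0$.

Given $\xi\in U_k$, continue $y$ over the next step by the feedback $y^\xi=-a(\xi+D^\xi)$, where $D^\xi=D_{y^\xi}$. These continuations share the same past. Gronwall's inequality gives, on this step,
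$$
\|D^\xi(t)-D^{\xi'}(t)\|\le\tfrac12\|\xi-\xi'\|,\qquad \|D^\xi(t)-D^\xi(t')\|\le C|t-t'|,
$$
with $C$ independent of $\xi\in U_k$. If $\xi+D^\xi(t)=0=\xi'+D^{\xi'}(t')$, it follows that $\|\xi-\xi'\|\le2C|t-t'|$.

The points $\xi$ whose continuation meets zero thus form a Lipschitz image of a subset of an interval. This set has measure zero in $\mathbf 1^\perp$, whose dimension is at least two. Choose $\xi_*\in U_k$ outside it and extend $y$ by $y^{\xi_*}$. On the new step, $\|\xi_*+D_y\|$ has a positive minimum and
$$
y+a(\xi+D_y)=a(\xi-\xi_*).
$$
A sufficiently small ball $U_{k+1}\subset U_k$ about $\xi_*$ completes the induction.

Now take $\xi$ compatible with $y$ up to $T$. Put $z=\xi+D_y$, $v=-y-az$ and
$$
\Delta=\frac{vz^\top+zv^\top}{\|z\|^2}-\frac{(v^\top z)\,zz^\top}{\|z\|^4}.
$$
This matrix is symmetric, with $\Delta\mathbf 1=0$, $\Delta z=v$ and $\|\Delta\|\le\delta$. Hence $\mathcal L(t)=a\Pi+\Delta(t)$ is a Laplacian with weights in the stated range, and $y=-\mathcal Lz$. Its closed-loop solution from $\xi$ has $\Pi x=z$, which is bounded away from zero on $[0,T]$.

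Finally, $\mathcal L(\cdot)$ is piecewise Lipschitz, so it is a uniform limit of step functions taking its own values. By (2) and Gronwall's inequality, the corresponding solutions converge uniformly. A sufficiently fine step function has the required property. ∎

## IV. The Least Gain and the Cost of Smoothness

We return to fixed graphs. Let $\Gamma^*(\varepsilon)$ be the infimum of the gains of $\varepsilon$-accurate protocols on $\mathbb G$. Let $\Gamma^*_{\rm d}(\varepsilon)$ be the infimum over those that are differentiable at consensus. We use the conventions $\inf\emptyset=\ln(1/0)=\infty$.

**Theorem 4.** *For $0\le\varepsilon\le1/3$,*
$$
\frac1{20}\min\Big\{R,\frac1\lambda\ln\frac1\varepsilon\Big\}\le T\,\Gamma^*(\varepsilon)\le200\min\Big\{R,\frac1\lambda\ln\frac1\varepsilon\Big\}.
$$

*Proof.* The upper bound follows from Theorem 1 and, when $\varepsilon>0$, from the linear law $u_i=(\lambda T)^{-1}\ln(1/\varepsilon)\,y_i$.

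For the lower bound, consider an $\varepsilon$-accurate protocol of gain at most $\Gamma$. Put $\tau=\Gamma\lambda T$ and $\omega=\min\{\nu,\ln(1/\varepsilon)\}$. We must show that $\tau\ge\omega/20$.

For two agents with weight $\lambda/2$, the difference $v=x_2-x_1$ satisfies $|\dot v(t)|\le\Gamma\lambda\sup_{s\le t}|v(s)|$ by (2). Hence $|v(T)-v(0)|\le(e^\tau-1)|v(0)|$. Accuracy forces $\tau\ge\ln(5/3)>1/2$, which settles the case $\omega\le10$.

Let $\omega>10$ and $m=\lfloor\omega/\ln3\rfloor-1$. Take a path on the nodes $1,\dots,m+1$, and join all of them to one further node. Give every edge the weight $\lambda$. This graph contains a spanning star, so $\lambda_2\ge\lambda$. It has $m+1\le\nu$ nonzero eigenvalues and therefore belongs to $\mathbb G$.

Put $v_j=x_{j+1}-x_j$ for $1\le j\le m$, and $v_0=v_{m+1}=0$. Then
$$
y_{j+1}-y_j=\lambda(v_{j+1}-3v_j+v_{j-1}),\qquad 1\le j\le m. \tag{8}
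$$
Choose $x_1(0)=x_{m+2}(0)=0$, $v_1(0)=1$, and
$$
v_{j+1}(0)=3v_j(0)-v_{j-1}(0),\qquad 1\le j<m .
$$
The numbers $v_1(0),\dots,v_m(0)$ increase, and $v_j(0)\le3^{j-1}$. Thus $0\le x_j(0)\le3^{j-1}/2$ on the path, which gives $\sqrt2\,\|x(0)\|\le3^m$. At time $0$, the right side of (8) vanishes for $j<m$ and has modulus at most $3^m\lambda$ for $j=m$.

Let $\delta_j(t)=\sup_{s\le t}|v_j(s)-v_j(0)|$. Agents $j$ and $j+1$ use the same protocol, so (2) and (8) give
$$
\delta_j(t)\le\Gamma\lambda\int_0^t\big(\delta_{j+1}+3\delta_j+\delta_{j-1}+3^m\,1_{\{j=m\}}\big)\,ds .
$$
Consequently $\Psi=\max_{1\le j\le m}9^{m-j}\delta_j$ satisfies $\Psi(t)\le\Gamma\lambda\int_0^t(13\Psi+3^m)\,ds$. Gronwall's inequality yields $\Psi(T)\le3^me^{13\tau}/13$, and so
$$
\delta_1(T)\le3^{-m}e^{13\tau}.
$$
Accuracy requires $|v_1(T)|\le\sqrt2\,\varepsilon\|x(0)\|\le3^m\varepsilon\le1/3$, so $\delta_1(T)\ge2/3$. Therefore $e^{13\tau}\ge3^{m-1}\ge e^\omega/27$. Since $\omega>10$, we obtain $\tau\ge(\omega-3.3)/13\ge\omega/20$. ∎

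This lower bound does not require the agents to agree on the average. Agreement on any value is equally expensive.

For differentiable protocols, all graphs are governed by a single entire function.

**Lemma 3.** *Let $\mathcal K$ have gain at most $\Gamma$ and be differentiable at consensus. There is an entire function*
$$
f(\mu)=\sum_{k\ge0}f_k\mu^k,\qquad f_0=1,\qquad |f_k|\le\frac{(\Gamma T)^k}{k!},
$$
*such that $|f(\mu)|\le\varepsilon$ for every nonzero Laplacian eigenvalue $\mu$ of every graph on which $\mathcal K$ is $\varepsilon$-accurate.*

*Proof.* The linear map $K$ inherits (2). Put $(\mathcal I\phi)(t)=\int_0^tK\phi$. By induction, $|(\mathcal I^k1)(t)|\le(\Gamma t)^k/k!$. Hence $\phi_\mu=\sum_k(-\mu)^k\mathcal I^k1$ solves $\phi_\mu=1-\mu\mathcal I\phi_\mu$. Define $f(\mu)=\phi_\mu(T)$.

Let $\mathcal Lv=\mu v$ with $\mu\ne0$ and $v\ne0$. Then $x^*=\phi_\mu v$ solves the closed loop with $K$ in place of $\mathcal K$. Put $y^*=-\mathcal Lx^*$, and let $x^\alpha$ be the true solution from $\alpha v$. By (2) and Gronwall's inequality,
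$$
\big\|x^\alpha(T)/\alpha-x^*(T)\big\|\le C\max_i\int_0^T\big|\mathcal K(\alpha y_i^*)/\alpha-Ky_i^*\big|\,dt ,
$$
where $C$ is independent of $\alpha$. The right side tends to zero by dominated convergence. Since $v\perp\mathbf 1$, accuracy gives $|f(\mu)|\le\varepsilon$. ∎

**Theorem 5.** *(i) For $0\le\varepsilon\le1/3$,*
$$
\frac1{63\lambda}\ln\frac1\varepsilon\le T\,\Gamma_{\rm d}^*(\varepsilon)\le\frac1\lambda\ln\frac1\varepsilon .
$$
*In particular, no finite-gain protocol that is differentiable at consensus is exact on $\mathbb G$.*

*(ii) Let $k=\lfloor N/3\rfloor\ge4$, and consider the unweighted graphs with at most $N$ nodes and $\lambda_2\ge1$. Exact average consensus on this class is possible with gain at most $200N/T$. Every exact protocol that is differentiable at consensus has gain at least*
$$
\frac{(k-3)^{k-1}}{e\,(k+2)\,T}.
$$

*Proof.* (i) The linear law gives the upper bound. For the lower bound, put $\tau=\Gamma\lambda T$. Graphs with two nodes show that $|f|\le\varepsilon$ on $[\lambda,2\lambda]$. On that interval, the polynomial $P(\mu)=\sum_{j<k}f_j\mu^j$, where $k\ge1$, satisfies
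$$
|P|\le\varepsilon+\sum_{j\ge k}\frac{(2\tau)^j}{j!}\le\varepsilon+12^{-k}e^{24\tau}.
$$
Chebyshev's extrapolation inequality bounds $|P(0)|$ by $(3+\sqrt8)^{k-1}\max_{[\lambda,2\lambda]}|P|$. Hence
$$
1\le6^{k-1}\varepsilon+\tfrac16\,2^{-k}e^{24\tau}.
$$
If $\varepsilon=0$, letting $k\to\infty$ gives a contradiction. Otherwise take $k=\lfloor\log_6(2/\varepsilon)\rfloor\ge1$. Then $e^{24\tau}\ge2^{k+2}$, which gives $\tau\ge\ln(1/\varepsilon)/63$.

(ii) The first claim is Theorem 1 with $\lambda=1$ and $R=N-1$. For the second, we exhibit many distinct eigenvalues.

Take two paths $\alpha_1,\dots,\alpha_k$ and $\beta_1,\dots,\beta_k$, and further nodes $\gamma_1,\dots,\gamma_k$. Join $\gamma_1$ to $\gamma_2,\dots,\gamma_k$. Join both $\alpha_j$ and $\beta_j$ to $\gamma_1,\dots,\gamma_{\sigma_j}$, where $\sigma_1=k$ and $\sigma_2,\dots,\sigma_k\in\{1,\dots,k-3\}$ are arbitrary. The node $\gamma_1$ is adjacent to all others, so $\lambda_2\ge1$.

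The vectors that are opposite on the two paths and zero elsewhere form an invariant subspace of $\mathcal L$. After alternating signs, $\mathcal L$ acts there as a tridiagonal matrix with off-diagonal entries $1$ and diagonal entries $D_j=\deg\alpha_j$. Here $D_1=k+1$, and $D_j\le k-1$ for $j\ge2$. The largest eigenvalue $\mu$ of this matrix is at least $k+1$ and has a positive eigenvector $v$. With $r_j=v_{j+1}/v_j$ for $j<k$ and $r_k=0$,
$$
\mu=D_1+r_1,\qquad \mu-\frac1{r_{j-1}}=D_j+r_j\quad(2\le j\le k).
$$
Since $\mu-D_j\ge2$ for $j\ge2$, backward induction gives $r_j\in[0,1)$ for all $j$. Taking integer and fractional parts successively, we recover every $D_j$, and thus every $\sigma_j$, from $\mu$.

By Lemma 3, $f$ therefore has at least $(k-3)^{k-1}$ distinct zeros in $|\mu|\le k+2$. On the other hand, $f(0)=1$ and $|f(\mu)|\le e^{\Gamma T|\mu|}$. Jensen's formula on the circle of radius $e(k+2)$ bounds the number of these zeros by $e(k+2)\Gamma T$. ∎

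*Example 2.* For $N=60$ and $T=1$, the protocol (5) is exact on the class in (ii) with gain below $1.2\times10^4$. Any exact protocol that is differentiable at consensus needs a gain above $10^{21}$.

## V. Double-Integrator and General Linear Agents

Consider
$$
\dot x_i=Ax_i+Bu_i,\qquad y_i=C\sum_ja_{ij}(x_j-x_i). \tag{9}
$$
Gain is defined by (2) with Euclidean norms. Double integrators that sense only relative positions are a special case.

We reduce (9) to a discrete iteration by steering between sampling instants. Such steering is used in [19] with infinitely many instants accumulating at the deadline. Lemma 1 allows us to stop after finitely many.

**Theorem 6.** *Let $(A,B)$ be controllable and $(A,C)$ observable. For every $T>0$, there is a finite-gain protocol such that, for every fixed graph in $\mathbb G$ and every initial state,*
$$
x_i(t)=e^{At}\,\frac1n\sum_jx_j(0)\qquad\text{for all }i\text{ and all }t\ge T .
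$$
*Measurement noise bounded by $\bar w$ changes $x(T)$ by at most $C_{\mathcal L}\bar w$, where $C_{\mathcal L}$ may depend on the graph but not on the initial state.*

*Proof.* Put $\zeta_i=e^{-At}x_i$, so that $\dot\zeta_i=e^{-At}Bu_i$. Two operations are available on any time slot $I$.

*Sensing.* If all inputs vanish on $I$, agent $i$ obtains
$$
\sum_ja_{ij}(\zeta_j-\zeta_i)=\Big(\int_Ie^{A^\top t}C^\top Ce^{At}dt\Big)^{-1}\int_Ie^{A^\top t}C^\top y_i\,dt .
$$

*Steering.* Let $\rho_I$ be $\rho$ rescaled to $I$, and put $Q_I=\int_I\rho_Ie^{-At}BB^\top e^{-A^\top t}dt$. The input $u_i=\rho_IB^\top e^{-A^\top t}Q_I^{-1}v$ adds any chosen vector $v$ to $\zeta_i$.

Both Gramians are invertible by hypothesis. Fix $\kappa>0$ and divide $[0,T]$ into $4N-3$ equal slots. Use the first $4N-4$ alternately for sensing and steering, to carry out
$$
\zeta_i[k+1]=\zeta_i[k]+\kappa\sum_ja_{ij}(\zeta_j[k]-\zeta_i[k]),\qquad 0\le k<2N-2 .
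$$
Agent $i$ knows $d_{i,k}=\zeta_i[k]-\zeta_i[0]$, which is the sum of its own increments. Let $p^*$ be the coefficient vector, padded with zeros to length $N$, of
$$
\prod_{j=2}^n\frac{z-1+\kappa\lambda_j}{\kappa\lambda_j}.
$$
This polynomial equals $1$ at $z=1$ and vanishes at the other eigenvalues of $I-\kappa\mathcal L$. Moreover,
$$
\|p^*\|_1\le\prod_{j\ge2}\Big(1+\frac2{\kappa\lambda_j}\Big)\le e^{2R/\kappa}.
$$
Apply Lemma 1 to each coordinate of $d_i$, with
$$
\mathcal P=\{p\in\mathbb R^N:\ \mathbf 1^\top p=1,\ \|p\|_1\le e^{2R/\kappa}\}.
$$
The result is $\frac1n\sum_j\zeta_j[0]-\zeta_i[0]$. In the last slot, agent $i$ steers by this vector minus $d_{i,2N-2}$, which proves exactness.

Each input is obtained from past measurements through finitely many bounded linear operations and the Lipschitz map $V$. None of these depends on the graph, so the gain is finite. The noise estimate follows from (2) and Gronwall's inequality. ∎

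We make no optimality claim for this gain. If $\kappa\lambda_n>2$, the intermediate iterates may grow, although the final state is still exact.

## VI. Application to Formation Control of Mobile Robots

As in [1, Sec. V], feedback linearization with a robot's own heading and speeds reduces its hand position $h_i\in\mathbb R^2$ to $\ddot h_i=u_i$. Let $h_i^*$ describe the desired shape, and put $x_i=(h_i-h_i^*,\dot h_i)$. With the measurement
$$
y_i=\sum_ja_{ij}\big((h_j-h_i)-(h_j^*-h_i^*)\big),
$$
the robots have the form (9). By Theorem 6, the hands form the desired shape exactly from time $T$ onward and move with their average initial velocity. If the robots start at rest, the final centroid of the hands equals the initial one. Neither relative velocities nor messages are needed.

The four-robot ring of [1] has nonzero eigenvalues $2,2,4$. A single design with $N=4$, $\lambda=1$ and $R=5/2$ is therefore exact for all constant symmetric weights of at least $1/2$ on its edges.

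## VII. Conclusion

For synchronized agents with memory and known bounds $N$ and $R$, exact average consensus at an arbitrary time on an unknown fixed undirected graph needs neither a divergent gain nor non-Lipschitz feedback. For identical communication-free single integrators, the least worst-case gain is of order $R/T$. Finite gain is incompatible with differentiability at consensus and, for three or more agents, with arbitrarily many changes of the weights.

The absolute constants have not been optimized. The best dependence on the number of switches, and the least gain for agents with distinct labels, are not determined here.

## Appendix: Proof of Lemma 2

(i) For $q\in\mathcal P$ we have $\|q\|_1\le1+\sqrt2\,\theta\le2$. Young's inequality gives
$$
\|p*q-c*c\|\le\|p-c\|\,\|q\|_1+\|c\|_1\|q-c\|\le3\theta/\sqrt M .
$$
The claim follows because $E(d)=\min_p\max_q(p*q-c*c)^\top d$.

(ii) Let $\mathcal S$ be the space of real sequences obeying the recurrence. For $s\in\mathcal S$,
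$$
\hat s(w):=\sum_{k\ge0}s_kw^k=\frac{P(w)}{\prod_j(1-z_jw)},\qquad \deg P<m,
$$
and the series converges for $|w|<e^{h\lambda}$. Write $\hat s=\mathcal BF$, where
$$
\mathcal B(w)=\prod_j\frac{w-\bar z_j}{1-z_jw},\qquad F(w)=\frac{P(w)}{\prod_j(w-\bar z_j)} .
$$
On the unit circle, $|\mathcal B|=1$. For $|w|\ge1$, the Laurent series of $F$ has only negative powers, so the mean of $|F|^2$ over a circle does not increase with its radius. Put $a=h\lambda/2$. Parseval's identity gives
$$
\sum_ks_k^2e^{2ak}\le\max_{|w|=e^a}|\mathcal B(w)|^2\ \sum_ks_k^2 . \tag{10}
$$

The identity $|w-\bar z|^2-|1-zw|^2=(|w|^2-1)(1-|z|^2)$ shows that, on $|w|=e^a$, the $j$th factor of $\mathcal B$ is largest where $z_jw>0$. With $b_j=h\mu_j\ge2a$, its maximum modulus is
$$
\frac{e^a-e^{-b_j}}{1-e^{a-b_j}}=\frac{\sinh((b_j+a)/2)}{\sinh((b_j-a)/2)} .
$$
Since $\coth t\le1+1/t$, the logarithm of this ratio is at most
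$$
a+\ln\frac{b_j+a}{b_j-a}\le a+\frac{3a}{b_j}.
$$
Summing over $j$ gives $\ln\max|\mathcal B|\le\nu/2+3\nu/2=2\nu$. Also $aM=10\nu$. With $\beta=e^{-8\nu}$, inequality (10) therefore yields
$$
\sum_{k\ge M}s_k^2\le\beta^2\sum_{k\ge0}s_k^2 .
$$
Put $\beta'=\beta/\sqrt{1-\beta^2}$. Since $c$ is supported on $k\ge M$ and $\|c\|=M^{-1/2}$,
$$
\Big|\sum_kc_ks_k\Big|\le\frac{\beta'}{\sqrt M}\Big(\sum_{k<M}s_k^2\Big)^{1/2}\qquad(s\in\mathcal S).
$$

By the Riesz representation theorem, there is a real vector $r$ supported on $k<M$ such that $\|r\|\le\beta'/\sqrt M$ and $\sum_k(c_k-r_k)s_k=0$ on $\mathcal S$. Its sum $\sigma=\mathbf 1^\top r$ satisfies $|\sigma|\le\beta'$. The vector $p^*=(c-r)/(1-\sigma)$ has sum one. Since $c$ and $r$ have disjoint supports,
$$
\|p^*-c\|=\frac{\|\sigma c-r\|}{1-\sigma}\le\frac{\sqrt2\,\beta'}{(1-\beta')\sqrt M}\le\frac{2\beta}{\sqrt M}=\frac\theta{\sqrt M}.
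$$
Thus $p^*\in\mathcal P$. The space $\mathcal S$ is invariant under shifts, so $\sum_kp_k^*s_{k+l}=0$ for every $l\ge0$. ∎
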